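\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\db}{\mathcal{D}}
\newcommand{\rs}{\mathcal{R}}
\newcommand{\ins}{\mathcal{I}}
\newcommand{\bts}{\mathbf{bts}}
\newcommand{\gbts}{\mathbf{gbts}}
\newcommand{\wgbts}{\mathbf{wgbts}}
\newcommand{\cdgs}{\mathbf{cdgs}}
\newcommand{\wcdgs}{\mathbf{wcdgs}}
\newcommand{\Ter}{\mathbf{Ter}}
\newcommand{\fr}{\mathit{fr}}
\newcommand{\body}{\mathit{body}}
\newcommand{\head}{\mathit{head}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\lbl}{\mathrm{L}}
\newcommand{\AR}{\ensuremath{(\mathsf{ar})}}
\newcommand{\TR}{\ensuremath{(\mathsf{tr})}}
\newcommand{\CR}{\ensuremath{(\mathsf{cr})}}

\begin{document}

\title{A Short Proof of the Derivation-Graph Characterization of Greedy
Existential Rule Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Derivation-Graph Characterization}
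\institute{}
\maketitle

\begin{abstract}
Lyon and Rudolph characterized the (weakly) greedy bounded-treewidth sets of
existential rules by the reducibility of their derivation graphs
($\gbts=\cdgs$ and $\wgbts=\wcdgs$) and concluded that these classes have
decidable query entailment. We derive this theorem in under a page from one
invariant, using the same standard facts on treewidth for decidability. We read
the definitions as the original proofs use them: a node holds all terms of its
instantiated rule head, cycle removal never discards a label, and a cycle-free
graph has at most one parent per node. Small examples show that the theorem is
false if any of these conventions is replaced by the literal wording of the
original paper.
\keywords{Existential rules \and Query entailment \and Bounded treewidth \and
Derivation graphs}
\end{abstract}

\section{Introduction}

Existential rules are implications between conjunctions of atoms in which the
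conclusion may assert the existence of new individuals. They are widely used to
add background knowledge to a database. The basic reasoning task is to decide
whether a database and a rule set together entail a Boolean conjunctive query
(BCQ). This task is undecidable~\cite{CLM81}, but it becomes decidable for
\emph{bounded-treewidth sets} ($\bts$), whose knowledge bases have tree-like
universal models~\cite{BLMS11,CGK13}.

Two tools establish tree-likeness by inspecting derivations. The first is
\emph{greediness}~\cite{BMRT11,TBMR12}: the nulls that a rule application passes
from its body to its head must all occur in the head of one earlier application.
The second is the \emph{derivation graph} of Baget et al.~\cite{BLMS11}, which
records where each application finds these nulls and which one tries to reduce
to a forest. Lyon and Rudolph~\cite{LR23} connected the two. They introduced a
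reduction operation called cycle removal and showed that the rule sets with
greedy derivations ($\gbts$) are those with reducible derivation graphs
($\cdgs$). They showed the same for the weak classes $\wgbts$ and $\wcdgs$, which
ask for only one such derivation of each derivable instance.

Their proof, the only one we know of, has three inductive parts.\footnote{Numbered
items of~\cite{LR23} refer to the arXiv version, which contains the proofs.} A
forward induction on reduction sequences controls the arc labels (Lemma~9). A
backward induction carries a property of the reduced graph to the unreduced one
(Lemma~10). A lexicographic induction on the lengths of the derivation and of the
reduction sequence shows that reductions preserve connectedness, which is needed
for decidability (Lemmas~6 and~7).

We show that the first part suffices. We attach to each step $k$ of a derivation
two sets that do not depend on any graph: the nulls $F_k$ it inherits and the
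terms $B_k$ of its instantiated head. The arcs entering node $k$ describe a cover
of $F_k$ by earlier sets $B_i$, and a reduction only exchanges one such cover for
another. Greediness says that one set $B_i$ is enough, and cycle-freeness says
that at most one is used. As the sets are fixed, nothing has to be carried
backward. Connectedness follows from the same covers. Our contributions are:
\begin{enumerate}
\item We prove $\gbts=\cdgs$, $\wgbts=\wcdgs$, and decidability of BCQ entailment
for all four classes, under three conventions that the original proofs also use
(Remark~\ref{rem:conv}). The whole argument is Appendix~\ref{app:main}.
\item We show that the theorem fails without any one of these conventions. We
also determine what remains true when ``cycle-free'' only forbids undirected
cycles.
\item We separate $\wgbts$ from $\gbts$ by a two-rule example. The witness
proposed in~\cite{LR23} turns out not to be $\wgbts$.
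\end{enumerate}
Our invariant is in substance Lemma~9 of~\cite{LR23}, and the use of cycle
removal on greedy derivations is from their Lemma~11. The tree decomposition we
use is essentially the derivation tree of~\cite{BMRT11,RTBM14}. The
simplification lies in obtaining everything directly from this one invariant. We
do not assume any result of~\cite{LR23}.

Section~\ref{sec:prelims} fixes notation and states the standard facts we use.
Section~\ref{sec:greedy} treats greediness, Section~\ref{sec:graphs} treats
derivation graphs and the main theorem, and Section~\ref{sec:conclusion}
concludes. Proofs are collected in the appendices.

\section{Preliminaries}\label{sec:prelims}

\noindent{\bf Syntax.} A \emph{term} is a constant, a variable, or a null. We
write $\Ter(\mathcal X)$ for the set of terms in a set $\mathcal X$ of atoms. An
\emph{instance} is a set of atoms over constants and nulls, and a \emph{database}
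is a finite set of atoms over constants. A \emph{homomorphism} from $\mathcal X$
to $\mathcal Y$ is a map $h$ on terms that fixes constants and satisfies
$h(\mathcal X)\subseteq\mathcal Y$.

\medskip\noindent{\bf Existential rules.} A \emph{rule} $\rho$ is a sentence
$\forall\mathbf{x}\mathbf{y}\,(\varphi(\mathbf{x},\mathbf{y})\to
\exists\mathbf{z}\,\psi(\mathbf{y},\mathbf{z}))$, where $\body(\rho)=\varphi$ and
$\head(\rho)=\psi$ are conjunctions of atoms over variables and constants. We
treat conjunctions as sets and omit universal quantifiers. The \emph{frontier}
$\fr(\rho)$ consists of the variables occurring in both body and head. A
\emph{rule set} is a finite set of rules.

\medskip\noindent{\bf Models and querying.} Let $\db$ be a database and $\rs$ a
rule set. A \emph{model} of $(\db,\rs)$ is an instance that contains $\db$ and
satisfies $\rs$. It is \emph{universal} if it has a homomorphism to every model.
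A \emph{BCQ} is an existentially closed conjunction of atoms, and \emph{BCQ
entailment} asks whether a given BCQ holds in all models of $(\db,\rs)$.

\medskip\noindent{\bf Derivations.} An \emph{$\rs$-derivation} of $\ins_n$ from
$\ins_0=\db$ is a sequence
\[
\delta=\db,(\rho_1,h_1,\ins_1),\dots,(\rho_n,h_n,\ins_n)
\]
in which $\rho_k\in\rs$, $h_k$ is a homomorphism from $\body(\rho_k)$ to
$\ins_{k-1}$, and $\ins_k=\ins_{k-1}\cup\overline h_k(\head(\rho_k))$. Here
$\overline h_k$ extends $h_k$ by sending the existential variables to distinct
fresh nulls, which step $k$ is said to \emph{create}. As in~\cite{LR23}, a rule
may be applied repeatedly with the same homomorphism.

\medskip\noindent{\bf Treewidth.} The \emph{Gaifman graph} of an instance has the
terms as vertices and joins two terms when they share an atom. A \emph{tree
decomposition} of a graph is a tree whose nodes carry sets of vertices, such that
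every edge lies in one of these sets and the nodes containing any given vertex
form a non-empty subtree. Its \emph{width} is the supremum of the sizes of the
sets, minus one. The \emph{treewidth} of an instance is the least width of a tree
decomposition of its Gaifman graph. A rule set $\rs$ is $\bts$ if $(\db,\rs)$ has
a universal model of finite treewidth for every database $\db$.

For decidability, and for nothing else, we need three standard facts. All three
are also used in~\cite{LR23}.
\begin{description}
\item[(S1)] Every $(\db,\rs)$ has a universal model, the \emph{chase}, that is the
union of an increasing sequence of instances derivable from
$\db$~\cite{BLMS11,DNR08}.
\item[(S2)] If all finite subgraphs of a graph have treewidth at most
$b\in\mathbb N$, then so does the graph~\cite{Tho88,Tho89}.
\item[(S3)] BCQ entailment is decidable for $\bts$ rule
sets~\cite{BLMS11,CGK13,FLOR25}.
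\end{description}

\section{Greediness}\label{sec:greedy}

Let $\delta$ be a derivation as above, and let $C$ be the set of constants in
$\db$ and $\rs$. We put $B_0=C$ and $F_0=\emptyset$, and for $1\le k\le n$,
\[
B_k=\Ter\big(\overline h_k(\head(\rho_k))\big)\cup C,
\qquad
F_k=h_k(\fr(\rho_k))\setminus C .
\]
We call $B_k$ the \emph{bag} of step $k$. Every null in $B_k$ either is created
at step $k$ or belongs to $F_k$. The terms of any atom of $\ins_k$ lie in some
$B_j$ with $j\le k$.

\begin{definition}[Greedy Derivation~\cite{BMRT11,TBMR12}]\label{def:greedy}
Step $k\geq 1$ of $\delta$ is \emph{greedy} if $F_k\subseteq B_j$ for some $j<k$.
The derivation $\delta$ is \emph{greedy} if all its steps are.
\end{definition}

In particular, step $k$ is greedy if $|F_k|\le1$, or if $F_k$ lies within a
single atom of $\ins_{k-1}$. For a non-greedy example, take
\[
\rs_1=\{\,s(x)\to\exists y\,p(y),\quad p(x)\land p(y)\to q(x)\land q(y)\,\}.
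\]
Starting from $\{s(a)\}$, apply the first rule twice to obtain $p(u)$ and $p(v)$,
and then apply the second rule to $(u,v)$. We get $F_3=\{u,v\}$, while the
earlier bags are $\{a\}$, $\{a,u\}$, and $\{a,v\}$.

\begin{definition}[(Weakly) Greedy Bounded-Treewidth Set~\cite{BMRT11,LR23}]
A rule set $\rs$ is $\gbts$ if all $\rs$-derivations from all databases are
greedy. It is $\wgbts$ if every instance derivable from a database $\db$ has a
greedy $\rs$-derivation from $\db$.
\end{definition}

The non-greedy step above can be replaced by two greedy ones, at $(u,u)$ and at
$(v,v)$. This already separates the two classes.

\begin{theorem}\label{thm:strict}
The rule set $\rs_1$ is $\wgbts$ and is not $\gbts$. Hence
$\gbts\subsetneq\wgbts$.
\end{theorem}

\begin{remark}
The separation is claimed in Theorem~1 of~\cite{LR23}, with a witness containing
the rules $p(x)\to\exists yz\,q(x,y,z)$, $r(x)\to\exists yz\,s(x,y,z)$, and
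$q(x,y,z)\land s(w,u,v)\to\exists o\,t(x,y,w,u,o)$. From $\{p(a),r(b)\}$, apply
the first two rules $m$ times each and the third to all resulting pairs. The
Gaifman graph then contains $K_{m,m}$, so the derivable instances have unbounded
treewidth. By Proposition~\ref{prop:bts} and Theorem~\ref{thm:main} below, that
rule set is not $\wgbts$.
\end{remark}

\section{Derivation Graphs}\label{sec:graphs}

A derivation graph has one node for each step, and its arcs record which earlier
steps supplied the frontier of that step. We recall these graphs and their
reductions, state the invariant, and then draw its consequences.

\begin{definition}[Derivation Graph~\cite{BLMS11,LR23}]\label{def:graph}
The \emph{derivation graph} $G_\delta$ has nodes $X_0,\dots,X_n$, with atoms
$\At(X_0)=\db$ and $\At(X_k)=\ins_k\setminus\ins_{k-1}$. The \emph{terms} of
$X_k$ are the elements of $B_k$. There is an arc $(X_i,X_k)$ if
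$h_k(\alpha)\in\At(X_i)$ for some atom $\alpha\in\body(\rho_k)$ that contains a
frontier variable. Its \emph{label} $\lbl(X_i,X_k)$ consists of all nulls
$h_k(y)$ where $y$ is a frontier variable of such an atom $\alpha$.
\end{definition}

\begin{definition}[Reduction Operations~\cite{BLMS11,LR23}]\label{def:ops}
The following operations change arcs and labels, and leave the nodes as they are.
\begin{enumerate}
\item \emph{Arc removal} \AR: delete an arc whose label is empty.
\item \emph{Term removal} \TR: if a term occurs in the labels of two distinct
arcs entering the same node, delete it from one of the two labels.
\item \emph{Cycle removal} \CR: take arcs $(X_i,X_k)$ and $(X_j,X_k)$ and an index
$\ell<k$ such that $S=\lbl(X_i,X_k)\cup\lbl(X_j,X_k)\subseteq B_\ell$. Delete
both arcs. Then add $S$ to the label of $(X_\ell,X_k)$, first creating this arc
with an empty label if it is absent.
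\end{enumerate}
A \emph{reduct} of $G_\delta$ is a graph obtained from it by zero or more
operations. We call $X_i$ a \emph{parent} of $X_k$ in a reduct if $(X_i,X_k)$ is
an arc. A reduct is \emph{cycle-free} if every node has at most one parent.
\end{definition}

\begin{remark}[Conventions]\label{rem:conv}
At three points the wording of~\cite{LR23} differs from what its proofs use. We
have followed the proofs.
\begin{description}
\item[(C1)] The terms of $X_k$ are all of $B_k$. Their Definition~3 takes only $C$
and the terms of the new atoms, but their Lemmas~5 and~12 use the whole
instantiated head.
\item[(C2)] If the arc $(X_\ell,X_k)$ is still present when \CR\ adds $S$, it
keeps its old terms. Their Definition~4 overwrites the label, but their Lemma~9
needs that no term is lost.
\item[(C3)] Cycle-free means at most one parent per node. Their text only forbids
directed and undirected cycles, but the proof of their Lemma~10 uses uniqueness
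of parents.
\end{description}
Proposition~\ref{prop:needed} shows that the main theorem needs all three.
\end{remark}

For an example, start from $\{s(a)\}$ and apply in turn
$s(x)\to\exists yz\,e(y,z)$, $e(x,y)\to p(x)$, $e(x,y)\to q(y)$, and
$p(x)\land q(y)\to t(x,y)$. This produces $e(u,v)$, $p(u)$, $q(v)$, and $t(u,v)$.
The arcs $(X_1,X_2)$ and $(X_2,X_4)$ have label $\{u\}$, and the arcs $(X_1,X_3)$
and $(X_3,X_4)$ have label $\{v\}$. One application of \CR\ with $\ell=1$ replaces
the two arcs entering $X_4$ by the arc $(X_1,X_4)$ with label $\{u,v\}$. Both
before and after, the labels entering $X_4$ cover $F_4=\{u,v\}$. This is the
general pattern.

\begin{lemma}[Cover Lemma]\label{lem:cover}
In every reduct of $G_\delta$ and for every node $X_k$:
\begin{enumerate}
\item[(i)] each parent $X_i$ of $X_k$ satisfies $i<k$ and
$\lbl(X_i,X_k)\subseteq B_i$;
\item[(ii)] the union of the labels of the arcs entering $X_k$ is $F_k$.
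\end{enumerate}
\end{lemma}

\begin{definition}[(Weakly) Cycle-free Derivation Graph Set~\cite{LR23}]
A rule set $\rs$ is $\cdgs$ if $G_\delta$ has a cycle-free reduct for all
$\rs$-derivations $\delta$ from all databases. It is $\wcdgs$ if every instance
derivable from a database $\db$ has an $\rs$-derivation $\delta$ from $\db$ for
which $G_\delta$ has a cycle-free reduct.
\end{definition}

By the Cover Lemma, a null in a bag can be followed from parent to parent until
the step that created it is reached. The bags of a cycle-free reduct therefore
give a tree decomposition.

\begin{proposition}\label{prop:bts}
If $\rs$ is $\wcdgs$, then for each database $\db$ the instances derivable from
$\db$ have bounded treewidth, and $\rs$ is $\bts$.
\end{proposition}

The Cover Lemma also gives the characterization, one derivation at a time. If
$X_k$ has a single parent, then the bag of that parent contains $F_k$. Conversely,
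if an earlier bag contains $F_k$, then \CR\ can merge any two arcs entering $X_k$.

\begin{lemma}\label{lem:equiv}
For a derivation $\delta$ from a database, the following are equivalent:
\begin{enumerate}
\item[(a)] $\delta$ is greedy;
\item[(b)] $G_\delta$ has a cycle-free reduct obtained by \CR\ alone;
\item[(c)] $G_\delta$ has a cycle-free reduct.
\end{enumerate}
\end{lemma}

\begin{theorem}[Theorem~2 of~\cite{LR23}]\label{thm:main}
Under conventions (C1)--(C3), $\gbts=\cdgs$ and $\wgbts=\wcdgs$. BCQ entailment is
decidable for the rule sets in each of these four classes.
\end{theorem}

Together with Theorem~\ref{thm:strict}, this gives $\cdgs\subsetneq\wcdgs$. The
implication from (c) to (b) is Corollary~1 of~\cite{LR23}, which says that \AR\
and \TR\ can be dispensed with.

We close with two statements about the conventions. Neither is used in the proof
of Theorem~\ref{thm:main}.

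\begin{proposition}\label{prop:needed}
If any one of (C1)--(C3) is replaced by the literal wording described in
Remark~\ref{rem:conv}, or if all three are, then $\wgbts\neq\wcdgs$.
\end{proposition}

\begin{proposition}\label{prop:undirected}
Keep (C1) and (C2), but call a reduct cycle-free if it has no undirected cycle.
Then $\gbts=\cdgs$ and $\wgbts\subsetneq\wcdgs\subseteq\bts$. In particular, BCQ
entailment remains decidable for all four classes.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

Reduction operations can change which earlier steps supply the frontier nulls of
a rule application, but they cannot change the nulls that have to be supplied.
Under conventions (C1)--(C3), this observation yields both the derivation-graph
characterization of $\gbts$ and $\wgbts$ and the treewidth bound behind their
decidability.

For the final step to decidability we rely, as Lyon and Rudolph do, on the general
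theorem for $\bts$. A search for finite countermodels cannot replace it, since
$\gbts$ rule sets need not be finitely controllable~\cite{OT26}. We have not
addressed the question, raised in~\cite{LR23}, of whether membership in $\gbts$ or
$\wgbts$ is decidable.

\appendix

\section{Proofs for Section~\ref{sec:greedy}}

\noindent{\bf Proof of Theorem~\ref{thm:strict}.}
The inclusion $\gbts\subseteq\wgbts$ holds by definition, and
Section~\ref{sec:greedy} exhibits a non-greedy $\rs_1$-derivation. In an arbitrary
$\rs_1$-derivation, replace each application of the second rule to a pair $(u,v)$
by applications to $(u,u)$ and $(v,v)$. The new derivation yields the same
instance. All its steps have $|F_k|\le1$, so it is greedy. \qed

\section{Proofs for Section~\ref{sec:graphs}: The Main Theorem}\label{app:main}

\noindent{\bf Proof of Lemma~\ref{lem:cover}.}
Consider $G_\delta$ first. The map $h_k$ sends each body atom into $\ins_{k-1}$,
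hence into exactly one set $\At(X_i)$, and this set has $i<k$ and
$\Ter(\At(X_i))\subseteq B_i$. This gives (i). Labels entering $X_k$ contain only
elements of $F_k$, and every frontier variable occurs in a body atom. This gives
(ii).

The operations preserve (i), because only \CR\ creates an arc or enlarges a label,
and it requires $\ell<k$ and $S\subseteq B_\ell$. They preserve (ii), because \AR\
deletes no term, \TR\ deletes a term that remains on another arc entering the same
node, and \CR\ moves terms between arcs entering the same node. \qed

\medskip\noindent{\bf Proof of Proposition~\ref{prop:bts}.}
Let $\ins$ be derivable from $\db$. Choose a derivation of $\ins$ whose graph has
a cycle-free reduct $G$. Then $G$ has no undirected cycle, since by (i) the node
of largest index on such a cycle would have two parents.

If a null $x\in B_k$ is not created at step $k$, then $x\in F_k$. By (i) and (ii),
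$X_k$ then has a parent $X_i$ with $i<k$ and $x\in B_i$. Repeating this, we find:
\begin{itemize}
\item[$(\ast)$] if a null $x$ lies in $B_k$, then a directed path leads to $X_k$
from the node that created $x$, and all bags on this path contain $x$.
\end{itemize}
Add edges to turn $G$ into a tree, and give $X_k$ the set $B_k\cap\Ter(\ins)$.
Every atom lies within a bag, the constants lie in all bags, and by $(\ast)$ the
nodes containing a given null form a subtree. So this is a tree decomposition of
$\ins$. Its width is less than $b=|C|+\max_{\rho\in\rs}|\Ter(\head(\rho))|$, which
depends only on $(\db,\rs)$. By (S1) and (S2), the chase is a universal model of
treewidth at most $b$. \qed

\medskip\noindent{\bf Proof of Lemma~\ref{lem:equiv}.}
(a)$\Rightarrow$(b). Among the reducts obtained by \CR\ alone, take one with the
fewest arcs. Suppose some $X_k$ has two parents in it. By greediness
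$F_k\subseteq B_\ell$ for some $\ell<k$, and by (ii) both labels lie in $F_k$. So
\CR\ applies and lowers the number of arcs, a contradiction.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Take a cycle-free reduct and let $k\ge1$. If $X_k$ has no
parent, then $F_k=\emptyset\subseteq B_0$ by (ii). Otherwise it has exactly one
parent $X_i$, and (i) and (ii) give $i<k$ and $F_k=\lbl(X_i,X_k)\subseteq B_i$.
\qed

\medskip\noindent{\bf Proof of Theorem~\ref{thm:main}.}
The definitions of $\cdgs$ and $\wcdgs$ arise from those of $\gbts$ and $\wgbts$
by replacing condition (a) of Lemma~\ref{lem:equiv} with the equivalent condition
(c). This gives both equalities. All four classes are contained in $\wcdgs$, so
Proposition~\ref{prop:bts} and (S3) give decidability. \qed

\section{Proofs for Section~\ref{sec:graphs}: The Conventions}

\noindent{\bf Proof of Proposition~\ref{prop:needed}.}
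Each operation affects only the arcs entering one node, so we may treat the nodes
one at a time. Below, $u$, $v$, and $w$ are nulls unless stated otherwise.

\smallskip\noindent\emph{Without (C1).} Let the terms of $X_k$ be
$\Ter(\At(X_k))\cup C$, and consider
\[
s(x)\to\exists yz\,e(y,z),\quad
e(x,y)\to\exists z\,(e(x,y)\land f(x,z)),\quad
e(x,y)\land f(x,z)\to t(y,z).
\]
This rule set is $\gbts$. Steps of the first two rules are greedy, as their
frontiers lie within one body atom. Suppose step $k$ applies the third rule to
$e(u,v)$ and $f(u,w)$, for arbitrary terms $u,v,w$. If $u$ is a constant, then
$e(u,v)\in\db$ and $|F_k|\le1$. If $u$ is a null, then $e(u,v)$ is the only
$e$-atom with first argument $u$, so the step that produced $f(u,w)$ has $v$ and
$w$ in its bag.

The rule set is not $\wcdgs$. Every derivation of $\{s(a),e(u,v),f(u,w),t(v,w)\}$
from $\{s(a)\}$ begins by applying the three rules in order. This gives the arcs
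$(X_1,X_2)$, $(X_1,X_3)$, and $(X_2,X_3)$, with labels $\{u,v\}$, $\{v\}$, and
$\{w\}$. The terms of $X_0$, $X_1$, and $X_2$ are now $\{a\}$, $\{a,u,v\}$, and
$\{a,u,w\}$, so no operation changes this triangle. The argument works for either
reading of (C2) and (C3), so it also covers the case where all three conventions
are replaced.

\smallskip\noindent\emph{Without (C2).} Let \CR\ overwrite labels, and consider
\[
s(x)\to\exists y\,p(y),\quad p(x)\to r(x),\quad
s(z)\land p(x)\land r(x)\land p(y)\to t(z,x,y).
\]
This rule set is not $\wgbts$. In any derivation of
$\{s(a),p(u),p(v),r(u),t(a,u,v)\}$ from $\{s(a)\}$, the first step of the third
rule has $F_k=\{u,v\}$, while each earlier bag contains at most one null.

The rule set is $\cdgs$, however. At a greedy step, repeated use of \CR\ leaves at
most one parent, since the labels stay within $F_k$. A non-greedy step applies the
third rule with $x\mapsto u$ and $y\mapsto v$ for distinct nulls $u$ and $v$. Its
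four parents are $X_0$, the creators of $u$ and of $v$, and the node containing
$r(u)$. Their labels are $\emptyset$, $\{u\}$, $\{v\}$, and $\{u\}$. Empty the
last label by \TR. Apply \CR\ to the two arcs with empty labels, choosing the
creator of $v$ as $X_\ell$. This overwrites $\{v\}$ by $\emptyset$, and \AR\ then
leaves a single parent.

\smallskip\noindent\emph{Without (C3).} Let cycle-free mean that there is no
undirected cycle, and consider
\[
s(x)\to\exists y\,p(y),\quad s(x)\to\exists y\,q(y),\quad
p(x)\land q(y)\to p'(x)\land q'(y).
\]
This rule set is not $\wgbts$. In any derivation of
$\{s(a),p(u),q(v),p'(u),q'(v)\}$ from $\{s(a)\}$, the first step of the third rule
has $F_k=\{u,v\}$, while each earlier bag contains at most one null.

The rule set is $\wcdgs$, however. Given any derivation, omit the steps that add
no atom, and then remove the arcs with empty labels from its graph. Each remaining
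arc leads from the creator of a null to a step of the third rule that uses this
null. Suppose there is an undirected cycle, and let $X_k$ be its node of largest
index. The two neighbours of $X_k$ on the cycle are the creators of nulls $u$ and
$v$, and step $k$ produces $p'(u)$ and $q'(v)$. The other cycle neighbours of
these creators are earlier steps of the third rule, which have already produced
$p'(u)$ and $q'(v)$. So step $k$ adds no atom, a contradiction. \qed

\medskip\noindent{\bf Proof of Proposition~\ref{prop:undirected}.}
In this proof, $\cdgs$ and $\wcdgs$ have the modified meaning. The proof of
Proposition~\ref{prop:bts} shows that a reduct with at most one parent per node
has no undirected cycle, and afterwards it uses only the absence of such cycles.
Hence $\gbts\subseteq\cdgs$ and $\wgbts\subseteq\wcdgs\subseteq\bts$. The last
example above shows that $\wgbts\ne\wcdgs$.

It remains to prove $\cdgs\subseteq\gbts$. Suppose that $\rs$ is $\cdgs$ and has a
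derivation $\delta$ whose last step $n$ is not greedy. Let $G$ be a reduct of
$G_\delta$ without undirected cycles. As $F_n$ lies in no earlier bag,
Lemma~\ref{lem:cover} gives distinct parents $X_i,X_j$ of $X_n$ and nulls
$x\in F_n\cap B_i$ and $y\in F_n\cap B_j$. These parents lie in different
components of $G-X_n$. By $(\ast)$, for each null of $\ins_{n-1}$, the nodes of
$G-X_n$ containing it lie in one component. Call the null \emph{red} if this is
the component of $X_i$, and \emph{blue} otherwise. Then $x$ is red, $y$ is blue,
and no atom of $\ins_{n-1}$ contains nulls of both colours.

Now perform the first $n-1$ steps of $\delta$ twice, creating two copies $z_1,z_2$
of each null $z$. For $c,d\in\{1,2\}$, let $\sigma_{cd}$ send each red null $z$ to
$z_c$ and each blue null $z$ to $z_d$. Since no atom mixes the colours,
$\sigma_{cd}$ is a homomorphism from $\ins_{n-1}$ to the doubled instance. Append
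four applications of $\rho_n$, one for each $\sigma_{cd}\circ h_n$. In the
resulting derivation, each pair $\{x_c,y_d\}$ lies in a bag, but neither
$\{x_1,x_2\}$ nor $\{y_1,y_2\}$ does.

By assumption, the graph of this derivation has a reduct without undirected
cycles. Extend it to a tree. By $(\ast)$, the nodes containing a given null form a
subtree. The subtrees of $x_1$ and $x_2$ are disjoint, so some edge of the tree
separates them. The subtrees of $y_1$ and $y_2$ each meet both of them, so each
contains this edge. Thus some bag contains $y_1$ and $y_2$, a contradiction. \qed

\end{document}
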